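\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LTL}{\ensuremath{\mathsf{LTL}}}
\newcommand{\LTLf}{\ensuremath{\mathsf{LTL_f}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Xw}{\mathsf{X_w}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\pre}[1]{\overline{#1}}
\newcommand{\rel}{\mathrel{\triangleright}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\AG}{\widehat{\mathcal{G}}}
\newcommand{\val}{\mathit{val}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\Inv}{\mathit{Inv}}

\title{First-Order LTLf Synthesis with Lookback\\ Is Decidable for One-Way Linear Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

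\begin{document}
\maketitle

\begin{abstract}
Reactive synthesis for \LTLf{} modulo linear arithmetic is undecidable when properties can look back at the previous values of variables. It is decidable if rational variables are only compared by order, and a recent general procedure is complete when the length of the strategy is bounded.

We show that both players can be allowed addition, with no bound on the strategy length, provided that all inequalities point the same way. We consider atoms $z\geq a_1x_1+\dots+a_nx_n+b$ with $a_i\geq1$ and $b\geq0$ over the non-negative rationals, or alternatively atoms $z\geq x+b$ with $b\geq0$ over all rationals. Atoms may be strict, and comparisons with constants are included. A property is \emph{one-way} if it, or its negation, uses only such atoms in negation normal form. We prove that synthesis for one-way properties is decidable over both finite and infinite traces, and that realizability is 2EXPTIME-complete if the coefficients $a_i$ are integers. Over finite traces, it is also decidable whether a strategy of bounded length exists. Finally, over the non-negative rationals both directions give maximal decidable fragments: admitting any single linear inequality that is not a positive Boolean combination of the permitted atoms makes realizability undecidable.
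\end{abstract}

\section{Introduction}

In reactive synthesis, an agent has to choose its outputs so that a temporal specification holds whatever inputs the environment provides~\cite{PR89}. The propositional problem is well understood, both for \LTL{} and for its finite-trace variant \LTLf~\cite{DV13,DV15}. Specifications about quantities call for \LTLf{} modulo theories~\cite{GGG22}. To describe how a quantity changes, they also need \emph{lookback}, that is, atoms that relate the current value of a variable $v$ to its previous value $\pre v$.

With lookback, realizability over linear arithmetic is undecidable. Winkler~\cite{W25} gave a sound fixpoint procedure for this setting. She proved it complete for properties that can be realized within a bounded number of steps, and asked whether this restriction can be lifted. Her procedure terminates for monotonicity constraints, which only compare rational variables with each other and with constants. The other fragments considered in~\cite{W25} exclude lookback, limit the length of dependency chains, or replace order between variables by congruences. None of them can describe a quantity that accumulates over time, as in the following example.

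\begin{example}\label{ex:intro}
A battery is to be charged. The environment sets a target level $x_1$, which it never raises, and offers an amount $x_2\geq1$ of energy at every instant. The agent controls the charge $y$, which grows by at most the amount on offer. Over the non-negative rationals, the specification is
\[
\bigl(\G(x_2\geq1)\wedge\Xw\G(x_1\leq\pre x_1)\bigr)\to
\bigl(y=0\wedge\Xw\G(y\leq\pre y+x_2)\wedge\F(y\geq x_1)\bigr).
\]
It is realizable, but not within a bounded number of steps. It becomes unrealizable if $x_2\geq1$ is weakened to $x_2>0$, since the offers may then have a finite sum.
\end{example}

Apart from plain comparisons, this property only bounds a variable from \emph{above} by a sum. In the running example of~\cite{W25}, whose normal form is $\F(0>x)\vee\X\F(x>\pre x+2)\vee\X(\pre y>x)$, a variable is only bounded from \emph{below} by a sum. We show that such a common direction suffices for decidability. The resulting \emph{one-way properties} (Def.~\ref{def:oneway}) allow sums with coefficients at least $1$ and non-negative offsets over $\QQ_{\geq0}$, or just non-negative offsets over $\QQ$. They include all properties over monotonicity constraints. There is no restriction on the temporal operators, on the number of variables, or on which player owns them.

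Our contribution has three parts.
(1)~We solve the synthesis problem for one-way properties over finite and infinite traces, with no bound on the strategy length. For integer coefficients realizability is 2EXPTIME-complete, as in the propositional case (Thm.~\ref{thm:main}).
(2)~We answer the question of~\cite{W25} for these properties. With lower bounds, realizability implies bounded realizability. With upper bounds it does not, but both notions are decidable (Thm.~\ref{thm:bounded}).
(3)~We prove that over $\QQ_{\geq0}$, with rational coefficients, neither direction stays decidable when a linear inequality is added that is not a positive Boolean combination of its atoms (Thm.~\ref{thm:max}).

The method rests on one observation. Over a dense domain, one-way atoms are closed under the elimination of \emph{both} quantifiers, and elimination only adds and multiplies coefficients. We therefore abstract the coefficients of the true inequalities instead of the values of the variables. Small coefficients are kept exactly, and large ones are only compared with each other. This gives a finite game with the same winner.

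Sec.~\ref{sec:background} fixes the terminology. Sec.~\ref{sec:approach} constructs the finite game and proves it correct. Sec.~\ref{sec:decidability} derives the results above, and Sec.~\ref{sec:conclusion} concludes. The undecidability proof is given in the appendix.

\paragraph{Related work.}
Without lookback, synthesis modulo suitable decidable theories reduces to the propositional case~\cite{RS23}. With order comparisons across instants, it is decidable over the rationals and undecidable over the integers. It is decidable over the integers if only one player has such data~\cite{BP24,EFK21}. Methods for general arithmetic games~\cite{HD24,ADPS25,HD26} address undecidable classes and are not decision procedures.

Atoms $z\geq x+b$ with $b\geq0$ are the gap-order constraints of Revesz~\cite{Rev93}. Over the integers, existential linear-time questions about them are decidable~\cite{BP14}, while the branching-time logic EG is undecidable~\cite{MT16}. Our result shows that alternation is harmless over a dense domain. The right-hand sides of our atoms are superior functions in the sense of Knuth~\cite{Knu77}. Separating lower from upper bounds is also familiar from parametric timed automata~\cite{HRSV02}. We are not aware of an earlier decidability result for games in which both players pick rational values subject to gap-order constraints, or to our more general sums.

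Two ingredients of the proof are borrowed. The condition on threads in our finite game is the size-change principle~\cite{LJB01}. Extracting numerical bounds from a finite-memory strategy by pumping is done in~\cite{BCKN12,EFK21,BP24}, where one player controls the numbers. What is new is the abstraction of coefficients and its treatment of the opponent's numerical moves.

\section{Background}\label{sec:background}

\paragraph{\LTLf{} modulo linear arithmetic.}
Let $V$ be a finite set of variables whose domain is $\QQ$ or $\QQ_{\geq0}$, and let $\pre V=\{\pre v\mid v\in V\}$. An \emph{atom} is a linear inequality over $V\cup\pre V$ with rational coefficients. The symbol $\rel$ stands for $\geq$ or $>$. \emph{Properties} are built from atoms $a$ by
\[
\psi::=\top\mid\bot\mid a\mid\psi\wedge\psi\mid\psi\vee\psi\mid\X\psi\mid\Xw\psi\mid\psi\mathbin{\mathsf U}\psi\mid\psi\mathbin{\mathsf R}\psi ,
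\]
where $\X$ is the strong and $\Xw$ the weak next operator. We use $\F$, $\G$ and equations as the usual abbreviations. Negation and implication are abbreviations too: $\neg\psi$ is obtained by dualizing all operators and replacing each atom by the opposite inequality.

A \emph{trace} is a non-empty finite or infinite sequence of assignments to $V$. At instant $i$, the symbol $v$ is evaluated in the $i$-th assignment and $\pre v$ in the preceding one. Temporal operators have their standard meaning. As in~\cite{W25}, we assume that properties are \emph{well-formed}: atoms that mention $\pre V$ occur only in the scope of $\X$ or $\Xw$, so they are never evaluated at instant $0$.

\paragraph{Reactive synthesis.}
Let $V=X\uplus Y$. At each instant the environment assigns $X$, and then the agent assigns $Y$. A \emph{strategy} maps non-empty finite sequences of assignments to $X$ to assignments to $Y$. Together with an infinite sequence of inputs, it generates an infinite trace.

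\begin{definition}
A property $\psi$ is \emph{realizable} if there is a strategy such that every generated trace has a non-empty finite prefix that satisfies $\psi$. It is \emph{boundedly realizable} if, in addition, the length of these prefixes can be bounded independently of the inputs. It is \emph{$\omega$-realizable} if there is a strategy such that every generated infinite trace satisfies $\psi$.
\end{definition}

\begin{definition}[One-way properties]\label{def:oneway}
A \emph{sum atom} has the form
\[
p\rel a_1u_1+\dots+a_nu_n+b ,
\]
where $n\geq0$, $p\in V\cup\pre V\cup\QQ_{\geq0}$, the $u_i\in V\cup\pre V$ are distinct, and $a_i\geq1$ and $b\geq0$ are rational. A \emph{gap atom} has the form $p\rel q+b$, where $p,q\in V\cup\pre V\cup\QQ$ and $b\in\QQ_{\geq0}$.

A \emph{lower-bound property} is a property over $\QQ_{\geq0}$ with only sum atoms, or a property over $\QQ$ with only gap atoms. An \emph{upper-bound property} is the negation of a lower-bound property. A property of either kind is \emph{one-way}.
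\end{definition}

Comparisons between variables and constants are closed under negation, so both kinds of property may use them freely. Ex.~\ref{ex:intro} is an upper-bound property. The equation $y=\pre y+1$ is not one-way.

\paragraph{Automata and games.}
We use the following standard facts. A propositional \LTLf{} formula of size $n$ has a DFA with $2^{2^{O(n)}}$ states~\cite{DV13}. A B\"uchi automaton with $n$ states has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities~\cite{Pit07}. Hence an \LTL{} formula has one with doubly exponentially many states and exponentially many priorities. In a finite game with an $\omega$-regular winning condition, one player has a finite-memory winning strategy, and it can be computed~\cite{BL69}. A conjunction of two parity conditions with $k$ priorities is a Streett condition with $O(k)$ pairs. Streett games with $m$ vertices and $k$ pairs can be solved in time $m^{O(k)}k!$~\cite{PP06}.

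\section{Reactive synthesis approach}\label{sec:approach}

In this section we solve a game on registers with positive values and homogeneous constraints. Sec.~\ref{sec:decidability} reduces synthesis to it. The players are Eve, who wants constraints to hold, and Adam.

\paragraph{Register games.}
Fix a finite set $R$ of registers. We need a set $S$ of coefficients, a set $T$ of linear forms $t=\sum_{u\in R}t_u u$, called \emph{terms}, and a domain $D$. There are two settings.
\begin{itemize}
\item \emph{Additive:} $S$ is the closure of $\mathbb N$ and finitely many rationals $\geq1$ under addition and multiplication, $T$ consists of all forms with coefficients in $S$, and $D=\QQ_{>0}$.
\item \emph{Multiplicative:} $S=\{0\}\cup\{2^k\mid k\in\mathbb N\}$, $T$ consists of the forms $a u$ with $a\in S$ and $u\in R$, and $D=\{2^x\mid x\in\QQ\}$.
\end{itemize}
The following holds in both. The set $S\subseteq\{0\}\cup[1,\infty)$ is unbounded and closed under multiplication, and each $S\cap[0,c]$ is finite and computable. The set $T$ is closed under substitution, and under replacing non-zero coefficients by other non-zero elements of $S$. The set $D$ is dense in $(0,\infty)$, and non-zero terms take values in $D$ under every \emph{valuation} $\nu\colon R\to D$.

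A \emph{constraint} is an inequality $z\rel t$ with $z\in R$, $t\in T$ and $t_z=0$. Decreasing the coefficients of a true constraint keeps it true.

\begin{definition}[Register game]
A \emph{register game} $\GG$ has a finite set $Q$ of control states with priorities, an initial state $q_0$, and an initial valuation $\nu_0$. There are three kinds of states.
\begin{itemize}
\item In a \emph{choice state}, the owner picks one of the successors, of which there is at least one.
\item In a \emph{reset state}, the owner writes any value from $D$ to a specified register.
\item In a \emph{test state}, a specified constraint is evaluated. If it is false, Adam wins at once.
\end{itemize}
Reset and test states have a unique successor. Eve wins an infinite play iff its control states satisfy the parity condition.
\end{definition}

\paragraph{Eliminating a register.}
Suppose that $y$ is about to be reset. A constraint is \emph{left} if it has the form $y\rel s$, \emph{right} if it has the form $z\rel t$ with $t_y\neq0$, and \emph{neutral} otherwise. For such a left constraint $\alpha$ and right constraint $\beta$, we define two \emph{compositions} $\alpha\circ_\exists\beta$ and $\alpha\circ_\forall\beta$. Both have the form
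\[
z\rel t[s/y].
\]
The first is strict iff at least one of $\alpha,\beta$ is strict. The second is strict iff both are. If $z$ occurs in $s$, a composition is either $z\geq z$ or false under all valuations. Otherwise it is a neutral constraint.

\begin{lemma}\label{lem:qe}
Fix the values of all registers other than $y$.
\begin{enumerate}
\item[(1)] Let $\Phi$ be a finite set of left and right constraints that contains $y>0$. Then $\Phi$ has a solution $y\in D$ iff $\alpha\circ_\exists\beta$ holds for all left $\alpha\in\Phi$ and right $\beta\in\Phi$.
\item[(2)] Let $\alpha$ be left with a non-zero term, and let $\beta$ be right. Then $\alpha\vee\beta$ holds for all $y\in D$ iff $\alpha\circ_\forall\beta$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
On the real line, $\alpha$ defines an upward ray whose endpoint $\lambda$ is the value of $s$. Likewise $\beta$ defines a downward ray with some endpoint $\theta$. The inequality $z\rel t[s/y]$ says $\theta\rel\lambda$. Thus $\alpha\circ_\exists\beta$ says that the rays meet, and $\alpha\circ_\forall\beta$ says that they cover the line.

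For (1), necessity is clear. Conversely, finitely many pairwise intersecting rays intersect in a non-empty interval, which here lies in $(0,\infty)$. If it is a single point, that point is the value of a non-zero term and lies in $D$. Otherwise the interval meets $D$ by density.

For (2), sufficiency is clear. If the rays do not cover the line, the uncovered set is $\{\lambda\}$ or contains $(\theta,\lambda)\neq\emptyset$. As $\lambda\in D$ and $\lambda>0$, it meets $D$ in both cases.
\end{proof}

For $u\neq y$, the coefficient of $u$ in $t[s/y]$ is $t_u+t_ys_u$. The \emph{sources} of $u$ are the entry $t_u$ and, if $s_u\neq0$, also the entries $t_y$ and $s_u$. We call $u$ \emph{passive} if $s_u=0$, or if $t_u=0$ and $1\in\{t_y,s_u\}$. Otherwise $u$ is \emph{active}. Since non-zero coefficients are at least $1$, we have:
\begin{equation}\label{eq:growth}
\parbox{0.82\linewidth}{The coefficient of a passive register equals its greatest source. The coefficient of an active register is strictly greater than all its sources.}
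\end{equation}

\paragraph{Shapes.}
Choose $B\in S$ with $B\geq2$ that is at least as large as all coefficients in tests of $\GG$ and all ratios $\nu_0(z)/\nu_0(u)$. A coefficient is \emph{large} if it exceeds $B$. The \emph{shape} of a constraint results from replacing every large coefficient by the symbol $\omega$. There are finitely many shapes. A \emph{counter} is a pair $(\sigma,u)$ such that the shape $\sigma$ has the entry $\omega$ at register $u$. Let $N$ be the number of counters.

We write $H(\nu)$ for the set of shapes of the constraints that are true under $\nu$. By the choice of $B$, the shapes in $H(\nu_0)$ have no counters. Moreover, every test is its own shape, so it holds under $\nu$ iff it belongs to $H(\nu)$.

The shapes of $\alpha$ and $\beta$ determine which entries are sources and which registers are active. They also determine whether a composition is $z\geq z$ or a constraint. In the latter case they determine its shape, because a coefficient with a large source is large by~\eqref{eq:growth}. We may therefore compose shapes.

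A \emph{labelled shape} is a shape in which each $\omega$ carries a label from $\{1,\dots,2N+1\}$. A \emph{summary} over a set $H$ of shapes is a set $A$ that consists of one labelled version of each shape in $H$. For a counter $\kappa$ of a shape in $H$, we write $A(\kappa)$ for its label. Labels serve only to compare large coefficients with each other.

\begin{definition}[Justification]\label{def:just}
Let $A$ be a summary over $H$, let $y$ be the register being reset, and let $*\in\{\exists,\forall\}$.
\begin{enumerate}
\item[(1)] $A$ \emph{justifies} a labelled version $\xi$ of a neutral shape $\sigma$ if $\sigma\in H$ and, for each counter $(\sigma,u)$, the label of $\xi$ at $u$ is at most $A(\sigma,u)$.
\item[(2)] $A$ \emph{$*$-justifies} a pair of a left and a right labelled shape if their $*$-composition is $z\geq z$, or if it is a shape $\sigma\in H$ with the following property. Whenever a source of a register $u$ is an $\omega$ with label $p$, we have $p\leq A(\sigma,u)$, and $p<A(\sigma,u)$ if $u$ is active.
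\end{enumerate}
\end{definition}

\begin{definition}[Shape game]\label{def:shapegame}
The positions of the \emph{shape game} $\AG$ are the pairs $(q,H)$ of a control state and a set of shapes. Play starts in $(q_0,H(\nu_0))$ and proceeds in \emph{steps}, one for each control state visited.

A choice state is played as in $\GG$. At a test state, Adam wins unless the test belongs to $H$. In both cases $H$ is unchanged. At a state that resets $y$, Eve first picks a summary $A$ over $H$. Then one of the following rules applies.
\begin{enumerate}
\item[(E)] If Eve owns the state, she picks a summary $A'$ that contains $y>0$. The summary $A$ must justify all neutral members of $A'$ and $\exists$-justify all pairs of a left and a right member.
\item[(A)] If Adam owns the state, he picks a set $Z$ of labelled shapes that contains neither $y>0$ nor $y\geq0$. The summary $A$ must justify no neutral member of $Z$ and $\forall$-justify no pair of a left and a right member. Eve then picks a summary $A'$ disjoint from $Z$.
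\end{enumerate}
Play continues at the successor of $q$ with the set $H'$ of shapes underlying $A'$.

A reset step \emph{links} a counter $\kappa$ of $H$ to a counter $\kappa'$ of $H'$ if $A(\kappa)\geq A'(\kappa')$. The link is \emph{strict} if $A(\kappa)>A'(\kappa')$. Every other step links each counter of $H$ to itself, non-strictly. A \emph{thread} is a chain of links along consecutive steps, starting at any time. It is \emph{bad} if it has infinitely many strict links. Eve wins an infinite play iff the parity condition holds and there is no bad thread.
\end{definition}

Intuitively, $Z$ lists the constraints that Adam is going to falsify. Both players always have a legal move, since $A'=\{y>0\}$ and $Z=\emptyset$ are allowed.

\begin{example}
In Ex.~\ref{ex:intro} the environment plays the role of Eve. Let the register $e$ hold the constant $1$. To keep the target out of reach, Eve may try to maintain a constraint of shape $x_1>y+\omega e$. When she resets $x_2$, she needs the left shape $x_2\geq e$ and the right shape $x_1>y+x_2+\omega e$. Their composition is $x_1>y+\omega e$ with $e$ active. This forces a strict link in every round, and hence a bad thread. If she only needs $x_2>0$, then $e$ is passive and no strict link is forced.
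\end{example}

A B\"uchi automaton with $O(N)$ states can guess a bad thread. So $\AG$ is a finite game with an $\omega$-regular winning condition. The key result is that it is exact.

\begin{theorem}\label{thm:key}
The winner of $\AG$ has a computable winning strategy in $\GG$, which can be constructed from $\GG$.
\end{theorem}

The proof uses one lemma for each player. Adam reads a counter as the largest coefficient for which a constraint is actually true.

\begin{lemma}\label{lem:adam}
For every strategy $\hat h$ of Adam in $\AG$ there is a strategy $h$ of Adam in $\GG$, computable from $\hat h$, with the following property. Every play consistent with $h$ has the same control states and test outcomes as some play that is consistent with $\hat h$ and has no bad thread.
\end{lemma}
\begin{proof}
For a counter $(\sigma,u)$ of $H(\nu)$, let $\val_\nu(\sigma,u)$ be the largest coefficient of $u$ in a constraint of shape $\sigma$ that is true under $\nu$. It exists because such coefficients lie in $S\cap[0,\nu(z)/\nu(u)]$, where $z$ is the left-hand side of $\sigma$.

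Adam simulates a play of $\AG$ whose position is $(q,H(\nu))$ whenever the play of $\GG$ is in state $q$ with valuation $\nu$. Choice and test states are copied. Consider a reset of $y$.

Let $k_1<\dots<k_m$ be the distinct values of $\val_\nu$, so that $m\leq N$. Put $\pos(k_i)=2i$. For any other large $k\in S$, put $\pos(k)=2i+1$, where $i$ is the number of values below $k$. Then $\pos$ is monotone, and
\begin{equation}\label{eq:pos}
k\leq k_i\iff\pos(k)\leq\pos(k_i),\qquad k<k_i\iff\pos(k)<\pos(k_i).
\end{equation}
For a valuation $\mu$, let $A_\mu$ be the summary over $H(\mu)$ with the labels $\pos(\val_\mu(\kappa))$. Here $\pos$ is always the function defined from $\nu$. In the simulation Eve plays $A=A_\nu$ and $A'=A_{\nu'}$, where $\nu'$ is the valuation after the reset. We have to show that these moves are legal, for a suitable $\nu'$ if the reset is Adam's.

Say that a labelled version $\xi$ of a shape $\sigma$ \emph{holds} at $\mu$ if $\sigma\in H(\mu)$ and each label of $\xi$ is at most the corresponding label of $A_\mu$. In particular, all members of $A_\mu$ hold at $\mu$. If $\xi$ holds at some valuation, we define a finite non-empty set $W(\xi)$ of constraints of shape $\sigma$. If $\sigma$ has no counter, then $W(\xi)=\{\sigma\}$. Otherwise $W(\xi)$ has one member for each counter $(\sigma,u)$. Its coefficient at $u$ is the least large $k\in S$ for which $\pos(k)$ is at least the label of $\xi$ at $u$. Its other large coefficients equal the least large element of $S$. Since decreasing coefficients preserves truth, $\xi$ holds at $\mu$ iff $\mu$ satisfies all of $W(\xi)$. We make two observations.

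\begin{enumerate}
\item[(a)] \emph{If a neutral $\xi$ holds at some $\nu[y\mapsto d]$, then $A$ justifies $\xi$.} Indeed, $W(\xi)$ does not mention $y$, so $\xi$ holds at $\nu$.
\item[(b)] \emph{If $\xi_1$ is left, $\xi_2$ is right, and $\nu\models\alpha\circ_*\beta$ for all $\alpha\in W(\xi_1)$ and $\beta\in W(\xi_2)$, then $A$ $*$-justifies $(\xi_1,\xi_2)$.} Indeed, since the compositions are true, they are all $z\geq z$ or all have a common shape $\sigma\in H(\nu)$. In the latter case, let a source of $u$ be an $\omega$ with label $p$. Choose $\alpha$ and $\beta$ so that this source has a value $k$ with $\pos(k)\geq p$. By~\eqref{eq:growth} we get $\val_\nu(\sigma,u)\geq k$, strictly if $u$ is active. By~\eqref{eq:pos} we get $A(\sigma,u)\geq p$, strictly if $u$ is active.
\end{enumerate}

Suppose that Eve owns the reset and moves to $\nu'$. Then $A'$ contains $y>0$, and $\nu'$ satisfies $W(\xi)$ for all $\xi\in A'$. By Lem.~\ref{lem:qe}(1), (a) and (b), the summary $A'$ is legal under (E).

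Suppose that Adam owns the reset, and let $Z$ be the answer of $\hat h$ to $A$. For $\xi\in Z$, let $D_\xi$ be the set of all $d\in D$ such that $\xi$ holds at $\nu[y\mapsto d]$. For neutral $\xi$ this set is empty by (a). For left $\xi$ it is upward closed, and it differs from $D$ because the term is non-zero. For right $\xi$ it is downward closed and differs from $D$.

The upward closed sets form a chain, and so do the downward closed ones. So if the finitely many sets $D_\xi$ covered $D$, we would have $D=D_{\xi_1}\cup D_{\xi_2}$ for a left $\xi_1\in Z$ and a right $\xi_2\in Z$, with both sets non-empty. Then $\alpha\vee\beta$ would hold on all of $D$ for all $\alpha\in W(\xi_1)$ and $\beta\in W(\xi_2)$. By Lem.~\ref{lem:qe}(2) and (b), $A$ would $\forall$-justify $(\xi_1,\xi_2)$, contrary to (A). Hence some $d$ lies in no $D_\xi$. Adam finds it by enumeration and plays it. All members of $A'$ hold at $\nu'=\nu[y\mapsto d]$, so $A'$ is disjoint from $Z$.

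Finally, by~\eqref{eq:pos}, a link from $\kappa$ to $\kappa'$ implies $\val_\nu(\kappa)\geq\val_{\nu'}(\kappa')$, and the inequality is strict for a strict link. As $S$ has no infinite descending sequence, no thread is bad.
\end{proof}

Eve reads a counter as a reserve that is large enough for all strict links still to come. Let $f(j)=B^{3^j}$. Then $f(j)\in S$, $f(j)\geq B$, and
\begin{equation}\label{eq:f}
f(j)+f(j)^2\leq f(j+1).
\end{equation}
Fix a number $M\geq1$. A \emph{ranking} of $H$ maps the counters of $H$ to $\{1,\dots,M\}$. For a ranking $r$, let $\Inv(H,r)$ be the conjunction of the constraints obtained from the shapes $\sigma\in H$ by replacing the $\omega$ at $u$ by $f(r(\sigma,u))$, for each counter $(\sigma,u)$. Given a step from $H$ to $H'$, a ranking $r'$ of $H'$ is \emph{compatible} with $r$ if $r(\kappa)\geq r'(\kappa')$ for each link from $\kappa$ to $\kappa'$, and $r(\kappa)>r'(\kappa')$ for each strict link.

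\begin{lemma}\label{lem:eve}
Consider a reset of $y$. Let $\nu\models\Inv(H,r)$, and let $A$ be a summary over $H$. Call $d\in D$ \emph{good} for a summary $A'$ over $H'$ if $\nu[y\mapsto d]\models\Inv(H',r')$ for every ranking $r'$ compatible with $r$.
\begin{enumerate}
\item[(1)] For every $A'$ that is legal under (E), some $d\in D$ is good.
\item[(2)] For every $d\in D$ there is a set $Z$, legal under (A), such that $d$ is good for all summaries disjoint from $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a label $p$, let
\[
\rho(p)=\min\bigl(\{M\}\cup\{r(\kappa)\mid A(\kappa)=p\}\cup\{r(\kappa)-1\mid A(\kappa)>p\}\bigr)\geq0 .
\]
For a labelled shape $\xi$, let $[\xi]$ be the constraint obtained by replacing each $\omega$ with label $p$ by $f(\rho(p))$. A compatible $r'$ satisfies $r'(\kappa')\leq\rho(A'(\kappa'))$ for all $\kappa'$. So $d$ is good for $A'$ as soon as $\nu[y\mapsto d]\models[\xi]$ for all $\xi\in A'$. Again we make two observations.

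\begin{enumerate}
\item[(a)] \emph{If $A$ justifies a neutral $\xi$, then $\nu\models[\xi]$.} Indeed, $p\leq A(\sigma,u)$ implies $\rho(p)\leq r(\sigma,u)$. So $[\xi]$ results from a conjunct of $\Inv(H,r)$ by decreasing coefficients.
\item[(b)] \emph{If $A$ $*$-justifies $(\xi_1,\xi_2)$, then $\nu\models[\xi_1]\circ_*[\xi_2]$.} This is trivial if the composition is $z\geq z$. Otherwise let $\sigma\in H$ be the composed shape. We compare the coefficient $c$ of a register $u$ in $[\xi_1]\circ_*[\xi_2]$ with its coefficient in the conjunct of $\Inv(H,r)$ for $\sigma$. If $(\sigma,u)$ is not a counter, then no source of $u$ is $\omega$, and the two coefficients are equal. Otherwise let $j=r(\sigma,u)\geq1$. If $u$ is passive, all its sources are at most $f(j)$ by Def.~\ref{def:just}, so $c\leq f(j)$ by~\eqref{eq:growth}. If $u$ is active, all its sources are at most $f(j-1)$, so $c\leq f(j)$ by~\eqref{eq:f}. Thus the conjunct implies the composition.
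\end{enumerate}

Item (1) follows from (a), (b) and Lem.~\ref{lem:qe}(1). For (2), let $Z=\{\xi\mid\nu[y\mapsto d]\not\models[\xi]\}$. This set contains neither $y>0$ nor $y\geq0$. By (a) it has no justified neutral member. By (b) and Lem.~\ref{lem:qe}(2) it contains no $\forall$-justified pair. So $Z$ is legal, and $\nu[y\mapsto d]\models[\xi]$ for all $\xi\notin Z$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:key}]
If Adam wins $\AG$, apply Lem.~\ref{lem:adam} to a finite-memory winning strategy. The simulated play is won by Adam and has no bad thread. So a test fails or the parity condition is violated, and Adam wins the play of $\GG$ as well.

Suppose that Eve wins $\AG$, and fix a finite-memory winning strategy. Let $\Gamma$ be the finite graph whose nodes are the reachable pairs of a position and a memory state, and whose edges are the steps consistent with the strategy. Write $|\Gamma|$ for its number of nodes.

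No thread along a path of $\Gamma$ has more than $|\Gamma|N$ strict links. Otherwise it would visit the same node and counter twice with a strict link in between. Repeating this cycle would give a play that is consistent with the strategy and has a bad thread.

Let $M=|\Gamma|N+1$. For a node $v$, let $r_v(\kappa)$ be one plus the maximal number of strict links on a finite thread that starts with $\kappa$ at $v$. Then $r_{v'}$ is compatible with $r_v$ for every edge from $v$ to $v'$.

In $\GG$, Eve stores a node $v$ with position $(q,H)$ and maintains $\nu\models\Inv(H,r_v)$. This holds initially because $H(\nu_0)$ has no counters. Choice and test states preserve it, because ranks do not increase there. At her own resets she follows her strategy to obtain $A$ and $A'$, and plays a value given by Lem.~\ref{lem:eve}(1). At Adam's resets she obtains $A$ from her strategy and translates his value into a set $Z$ by Lem.~\ref{lem:eve}(2). She then follows her strategy's answer to $Z$.

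Every test that is reached belongs to $H$. It is therefore a conjunct of the invariant, and it succeeds. The parity condition holds because it holds in $\AG$.
\end{proof}

\section{Decidability}\label{sec:decidability}

We now apply Thm.~\ref{thm:key} to synthesis. We then consider bounded realizability, integer domains, and possible extensions of the fragment.

\begin{theorem}\label{thm:main}
Realizability and $\omega$-realizability are decidable for one-way properties, and in the positive case a computable strategy can be constructed. For lower-bound properties, it can be given by a controller with finitely many states and registers whose guards and updates are definable in linear arithmetic.

For gap atoms, and for sum atoms with integer coefficients $a_i$, both decision problems are 2EXPTIME-complete when numbers are written in binary.
\end{theorem}
\begin{proof}
If $\psi$ is a lower-bound property, let $\chi=\psi$ and let Eve be the agent. Otherwise let $\chi=\neg\psi$ and let Eve be the environment. In both cases $\chi$ is a lower-bound property. Let $C$ be its set of atoms, viewed as propositions. Eve wants the sequence of sets of true atoms to lie in a language $\Omega\subseteq(2^C)^\omega$, which consists of
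\begin{itemize}
\item the words that satisfy $\chi$, in the case of $\omega$-realizability;
\item the words with some non-empty prefix satisfying $\chi$, for realizability with Eve as the agent;
\item the words all of whose non-empty prefixes satisfy $\chi$, for realizability with Eve as the environment.
\end{itemize}
Since $\chi$ has no negations, $\Omega$ is closed under enlarging letters. It has a deterministic parity automaton with doubly exponentially many states and exponentially many priorities. In the last two cases, Eve's goal is to reach or to avoid a sink of this automaton, respectively.

\emph{Sum atoms.} We use the additive setting generated by the coefficients of $\chi$. Each positive constant that occurs as $p$ or $b$ in an atom gets a register that holds this constant and is never reset. Each $v\in V$ gets two registers $v^0,v^1$ with initial value $1$. At instant $i$, the register $v^{i\bmod2}$ stands for $v$ and the other one for $\pre v$. The control state records $i\bmod 2$, the state of the automaton, and a flag for each $v^j$. A raised flag means that the register represents $0$, whatever it contains. Priorities are inherited from the automaton.

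In each round the variables are treated one at a time, those in $X$ first. The owner of $v$ chooses the flag of $v^{i\bmod2}$ and resets this register. Now replace all flagged registers in the atoms by $0$. If the left-hand side of an atom is $0$ or also occurs on its right, the atom has the same truth value under all positive valuations. Every other atom becomes a constraint. Eve chooses a set of atoms none of which is constantly false, its constraints are tested one by one, and the automaton reads the set.

\emph{Gap atoms.} We scale all values so that the constants and offsets are integers, and represent a value $x$ by $2^x$. An atom $p\rel q+b$ then becomes $p\rel2^bq$, where a constant $c$ is a register that holds $2^c$. The game is built as before, in the multiplicative setting and without flags.

\emph{Correctness.} Suppose that Eve wins the resulting game $\GG$. The sets she chooses consist of true atoms, so the full sets of true atoms also form a word in $\Omega$. Suppose instead that Adam wins. Then he wins in particular when Eve always chooses all true atoms, so he can force a word outside $\Omega$. By Thm.~\ref{thm:key}, the agent thus has a suitable strategy iff it corresponds to the winner of $\AG$, and the strategy can be constructed.

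Eve's strategy in Thm.~\ref{thm:key} updates a finite memory by evaluating finitely many fixed constraints. It picks values from intervals that are described by such constraints. In terms of the original values these constraints are linear inequalities, and a point of an interval can be selected piecewise linearly. This gives the controller.

\emph{Complexity.} Let $n$ be the size of $\psi$, so that $|R|=O(n)$. For sum atoms with integer coefficients we have $S=\mathbb N$ and can take $B\leq2^{O(n)}$. There are then at most $2|R|(B+2)^{|R|}$ shapes. For gap atoms we can take $B=2^K$ with $K\leq2^{O(n)}$ and represent numbers by their exponents. There are then $O(|R|^2K)$ shapes.

In both cases $N$ is $2^{\mathrm{poly}(n)}$. So is the number $L$ of labelled shapes, because each shape has at most $(2N+1)^{|R|}$ labellings. The arena of $\AG$, including the intermediate moves of each step, has size $|Q|\cdot2^{O(L)}$. We take its product with a deterministic parity automaton for the absence of bad threads. The result is a Streett game with $2^{2^{\mathrm{poly}(n)}}$ vertices and $2^{\mathrm{poly}(n)}$ pairs, which can be solved in doubly exponential time.

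Hardness follows from the propositional problems~\cite{DV15,Ros92}, by writing $v>0$ and $0\geq v$ for a proposition and its negation.
\end{proof}

\paragraph{Bounded realizability.}
A finite stage of the fixpoint computation of~\cite{W25} establishes realizability exactly for the boundedly realizable properties~\cite[Thm.~2]{W25}. By the next result, it therefore succeeds on every realizable lower-bound property. For an upper-bound property, one can decide in advance whether it will succeed.

\begin{theorem}\label{thm:bounded}
Every realizable lower-bound property is boundedly realizable. This fails for upper-bound properties, but their bounded realizability is decidable.
\end{theorem}
\begin{proof}
We use the game $\GG$ from the previous proof. For a realizable lower-bound property, Eve has to reach the sink, and she wins $\AG$. In the graph $\Gamma$ of her strategy, no cycle avoids the sink. So she reaches it within $|\Gamma|$ steps, both in $\AG$ and in $\GG$.

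Ex.~\ref{ex:intro} shows the failure for upper-bound properties. For these, Eve is the environment and has to avoid the sink. Let $\AG^-$ be the finite safety game obtained from $\AG$ by dropping the condition on threads. We claim that $\psi$ is boundedly realizable iff Adam wins $\AG^-$.

If he wins, he can force the sink or a failed test within a bounded number of steps. By Lem.~\ref{lem:adam} he can do the same in $\GG$. No test fails when Eve chooses exactly the true atoms, so $\psi$ is boundedly realizable.

If Eve wins $\AG^-$, fix any $m$ and let $M=m+1$. After $j\leq m$ steps, give all counters the rank $m+1-j$. Consecutive rankings are compatible for every step. So the simulation in the proof of Thm.~\ref{thm:key} lets Eve pass all tests and avoid the sink for $m$ steps of $\GG$. Since $m$ is arbitrary and rounds have bounded length, $\psi$ is not boundedly realizable.
\end{proof}

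\paragraph{Integer domains.}
Density is essential, since over the integers $\omega$-realizability is undecidable already for order comparisons~\cite{BP24}. If only the agent has numerical variables, however, rounding reduces the integer problem to the rational one. This extends the corresponding results for order comparisons~\cite{BP24,EFK21} to sums.

\begin{corollary}
Consider lower-bound properties with integer coefficients and constants in which each $x\in X$ occurs only in the atoms $x>0$ and $0\geq x$. Their realizability and $\omega$-realizability over $\mathbb N$ (for sum atoms) or $\mathbb Z$ (for gap atoms) are in 2EXPTIME.
\end{corollary}
\begin{proof}
The environment's variables act as propositions, so their domain is immaterial. In all other atoms, replace $p>t$ by $p\geq t+1$, which is equivalent over the integers. An integer strategy for the new property is also a rational one. Conversely, round down the outputs of a rational strategy. This keeps true atoms true, because $p\geq\sum a_iu_i+b$ implies $\lfloor p\rfloor\geq\sum a_i\lfloor u_i\rfloor+b$. Now apply Thm.~\ref{thm:main}.
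\end{proof}

\paragraph{Maximality.}
One may hope to admit some further atoms, such as $z\geq x-1$, $z\geq(x+y)/2$ or $x+y\geq1$. None of these is possible. An \emph{instance} of an inequality is obtained by replacing its variables by elements of $V\cup\pre V$. Positive Boolean combinations include $\top$ and $\bot$.

\begin{theorem}\label{thm:max}
Let $\gamma$ be a linear inequality with rational coefficients that is not equivalent over $\QQ_{\geq0}$ to a positive Boolean combination of sum atoms. Then realizability and $\omega$-realizability over $\QQ_{\geq0}$ are undecidable for the properties built from sum atoms and instances of $\gamma$. They are also undecidable for the negations of these properties.
\end{theorem}

The proof is in the appendix. It derives from $\gamma$ a lower bound that can be smaller than its argument, and uses it to approximate the counters of a Minsky machine from both sides.

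\section{Conclusion}\label{sec:conclusion}

We have shown that synthesis with lookback is decidable for one-way properties, over finite and infinite traces and without a bound on the strategy length. For integer coefficients, the complexity of realizability is that of the propositional problem. Over the non-negative rationals, the lower-bound and upper-bound properties are maximal among the decidable fragments defined by sets of linear inequalities.

Several questions remain. The maximality proof uses rational coefficients, so the fragment with integer coefficients may still have decidable extensions. We do not know whether the two directions can be combined on groups of variables that never share an atom. Finally, the coefficients in our controllers are very large. An implementation would need better bounds, and should construct the shape game on demand.

\appendix
\section{Proofs}

\begin{proof}[Proof of Thm.~\ref{thm:max}]
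Call a relation over $\QQ_{\geq0}$ \emph{expressible} if it is defined by a conjunction of sum atoms and instances of $\gamma$, with existentially quantified auxiliary variables. In particular, a variable of $\gamma$ can be fixed to any non-negative constant.

\paragraph{Step 1: two cases.}
We show that one of the following relations is expressible:
\begin{enumerate}
\item[(I)] $z\rel cx-k\ \wedge\ x\leq2k/c$, for some $c,k>0$;
\item[(II)] $z\rel cx+k$, for some $0<c<1$ and $k\geq0$.
\end{enumerate}
Write $\gamma$ as $\sum_{i\in P}a_ix_i\rel\sum_{j\in J}c_jx_j+b$, where $P$ and $J$ are disjoint, $a_i,c_j>0$, and $b\in\QQ$. If $P$ were empty, then $\gamma$ would become a sum atom after scaling and, if $b<0$, moving the constant to the left. So assume $1\in P$, and also $2\in P$ if $|P|\geq2$.

Suppose that $J\neq\emptyset$. If $b<0$, we set all variables except $x_1$ and one $x_j$ with $j\in J$ to $0$, and obtain (I). If $|P|\geq2$, we do the same but fix $x_2$ to a constant with $a_2x_2>b$, and again obtain (I). Otherwise $|P|=1$ and $b\geq0$. Since $\gamma$ is not equivalent to a sum atom, some $c_j$ is smaller than $a_1$. Setting the other variables to $0$ gives (II).

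Suppose that $J=\emptyset$. If $|P|=1$ or $b\leq0$, then $\gamma$ is valid or equivalent to a disjunction of comparisons with constants. So $|P|\geq2$ and $b>0$. The relation
\[
\exists w.\ \ a_1z+a_2w\rel b\ \wedge\ 2b\geq a_1x+a_2w
\]
is expressible, because its second conjunct is a sum atom after scaling. With $k=b/a_1$ it is equivalent to $z\rel x-k\wedge x\leq2k$, which is (I).

\paragraph{Step 2: the reduction.}
Take a deterministic two-counter machine started with empty counters. An instruction increments a counter, or tests a counter for zero and decrements it if it is positive. Halting is undecidable~\cite{Min67}. We build a property $\vartheta=\mathit{init}\wedge\Xw\G\,\mathit{step}$, where $\mathit{init}$ and $\mathit{step}$ are positive Boolean combinations of sum atoms and instances of $\gamma$. One player will own all variables, so auxiliary variables can simply be added to $V$.

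One variable holds the location of the machine and is handled by comparisons with constants. Once the location is halting, $\mathit{step}$ only requires it to stay so. Before that, $\mathit{step}$ simulates one instruction as described below. It also requires $\pre d\geq d+1$ for a further variable $d$, whose initial value is unconstrained. Thus every infinite trace that satisfies $\vartheta$ reaches the halting location. The simulation will be
\begin{itemize}
\item \emph{sound}: the locations of every trace that satisfies $\vartheta$ follow the run of the machine; and
\item \emph{complete}: if the machine halts, some infinite trace satisfies $\vartheta$.
\end{itemize}
Let $\mathit{halt}$ state that the location is halting. If the agent owns all variables, then $\vartheta\wedge\F\,\mathit{halt}$ is realizable iff the machine halts. If the environment owns all variables, then $\neg\vartheta$ is realizable iff the machine does not halt, since an infinite trace satisfies $\vartheta$ iff all its non-empty prefixes do. The same equivalences hold for $\omega$-realizability.

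It remains to simulate the counters. Each counter is represented by two variables $v,w$, which are copied in steps that do not change it.

\paragraph{Step 3: counters in case (I).}
Let $s=k/(1+c)$. The \emph{exact pair} for the counter value $n$ is $(s2^{-n},\,s-s2^{-n})$. Initially $(v,w)=(s,0)$. For $\lambda\in\{1/2,2\}$, let
\begin{align*}
t_\lambda&=(1+\lambda/c)\,\pre v+\pre w+(k/c-s),\\
t'_\lambda&=\pre v+(1+\lambda/c)\,\pre w+\bigl((k+(1-\lambda)s)/c-s\bigr).
\end{align*}
The coefficients are at least $1$, and the constants are non-negative by the choice of $s$. If $\pre v+\pre w=s$, then
\begin{equation}\label{eq:exact}
c\,t_\lambda-k=\lambda\pre v\qquad\text{and}\qquad c\,t'_\lambda-k=s-\lambda\pre v .
\end{equation}
An increment uses $\lambda=1/2$ and a decrement uses $\lambda=2$. With auxiliary variables $x,x'$, the step requires the sum atoms $x\geq t_\lambda$ and $x'\geq t'_\lambda$. It also requires relation (I) for the pairs $(v,x)$ and $(w,x')$ in place of $(z,x)$. The zero branch of a test is guarded by $\pre w<s/4$, and the other branch by $\pre v<3s/4$.

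By~\eqref{eq:exact}, monotonicity and induction, $(v,w)$ is always componentwise at least the exact pair. Hence the first guard implies $n=0$ and the second implies $n\geq1$. This is soundness.

For completeness, follow the halting run. Choose $x=t_\lambda$ and $x'=t'_\lambda$, and choose $v$ and $w$ at distance $\delta>0$ above their lower bounds. The run is finite, so all pairs tend to the exact pairs as $\delta\to0$. The exact pairs satisfy the appropriate guards, which are strict inequalities. By~\eqref{eq:exact} they also give $x,x'\leq(k+s)/c<2k/c$. So a sufficiently small $\delta$, with a sufficiently large initial value of $d$, yields a trace that satisfies $\vartheta$.

\paragraph{Step 4: counters in case (II).}
Let $\lambda=1/c>1$. Two further variables $m,m'$ are chosen initially such that $m>0$ and $m\rel cm'+k$, and are then copied. Thus $m'\leq\lambda m$. Initially $v=w=m$. We require
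\[
\begin{array}{ll}
v\geq\lambda\pre v\ \wedge\ \pre w\rel cw+k&\text{for an increment,}\\[2pt]
v\rel c\pre v+k\ \wedge\ \pre w\geq\lambda w&\text{for a decrement.}
\end{array}
\]
The zero branch of a test is guarded by $\pre v<m'$, and the other branch by $\pre w>m$.

By induction, $w\leq\lambda^nm\leq v$ whenever the counter has the value $n$. Hence the first guard implies $n=0$ and the second implies $n\geq1$. This is soundness.

For completeness, follow the halting run, and choose $m'$ and each updated value at distance $1$ from its bound. Along this finite run, the differences $v-\lambda^nm$, $\lambda^nm-w$ and $\lambda m-m'$ are bounded independently of $m$. For sufficiently large $m$, all values are therefore non-negative and the appropriate guards hold. With a sufficiently large initial value of $d$, this yields a trace that satisfies $\vartheta$.
\end{proof}

\end{document}
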